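# The Limits of Fidelity Selection in Bayesian Optimisation with Continuous Approximations

Claude

*Autonomous unpublished manuscript*

## Abstract

The multi-fidelity method BOCA picks a point by maximising an upper confidence bound, and then picks a fidelity by a threshold rule. With capital for $n$ expensive evaluations, its regret bound is $n^{-1/2}$ up to logarithms. We ask how far this can be improved by changing only the fidelity rule. For the point an algorithm finally reports, the exponent $1/2$ cannot be improved by retuning BOCA, or by any rule on a fixed finite set of fidelities. A continuum of fidelities does allow a better exponent. When the fidelity space has more dimensions than the domain, the best exponent is exactly $2/3$ for rough Matérn fidelity kernels and exactly $1$ for the squared exponential kernel. The last value is optimal among all algorithms. Our rules collect data that the posterior cannot use until the end of the run.

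## 1 Introduction

Many multi-fidelity methods split each decision in two. An acquisition function for the expensive objective $f$ chooses the point, and a separate rule chooses how accurately to evaluate it. BOCA (Kandasamy et al., 2017) does this on a continuous fidelity space. Its acquisition function is that of GP-UCB, so its new ingredient is the fidelity rule. The authors bound its simple regret by $n^{-1/2}$ up to logarithms, with a leading factor that improves when the approximations vary smoothly. In their Appendix B they leave open whether their threshold is the best choice.

We study the best choice among *all* fidelity rules. Call an algorithm **UCB-first** if it chooses every point as BOCA does and chooses fidelities in any way. One might expect the fidelity rule to affect only constants, because the costs of different fidelities differ by a bounded factor. In fact it determines the rate.

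Let $p$ and $d$ be the dimensions of the fidelity space and the domain. Say that the exponent is $\alpha$ if the regret of the reported point is $n^{-\alpha}$, up to an arbitrarily small power of $n$. Our **main contributions** are the following.

1. **Lower bounds.** BOCA has exponent $1/2$ for every value of its threshold parameter. No rule on a fixed finite set of fidelities does better. For a Matérn fidelity kernel of smoothness $\nu$, no rule at all exceeds $2\nu/(2\nu+\min\{\nu,1\})$.
2. **A rule that squares the regret.** For the squared exponential (SE) fidelity kernel and $p>d$, a UCB-first algorithm has regret $n^{-1+\varepsilon}$. No algorithm has a larger exponent.
3. **A matching rule for rough kernels.** For $\nu\le1$ and $p\ge d$, the exponent $2/3$ is attained. For $\nu\le 1$ and arbitrary $p,d$, an exponent above $1/2$ is attained.

Thus the two features that motivate BOCA, a continuum of approximations and smoothness across it, each change the best achievable exponent.

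### Related Work

BOCA builds on GP-UCB (Srinivas et al., 2010) and MF-GP-UCB (Kandasamy et al., 2016). Later multi-fidelity analyses also give upper bounds through the information gain (Song et al., 2019; Lu et al., 2026). The lower bounds of Fiegel et al. (2020) and Poiani et al. (2024) concern models with deterministic bias bounds. We know of no earlier result on the best rate over fidelity rules in BOCA's model.

With one fidelity, Scarlett (2018), Iwazaki (2025) and Zheng (2026) obtain nearly tight Bayesian cumulative regret by localising near the optimum. Our Lemma 5 is a variant of their argument. Wang and Zhang (2023) prove lower bounds for GP-UCB in a frequentist setting. Bubeck et al. (2011) showed that small cumulative regret limits the quality of a recommendation, and Fan et al. (2025) found that LinUCB estimates its parameter at rate $n^{-1/4}$. Theorem 1(a) has the same mechanism. What is new here is that fidelity selection can get around this obstruction, and the exact extent to which it can.

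A method free to place its points can already reach regret $n^{-1+\varepsilon}$ on an infinitely smooth function using one fidelity (Fabian, 1967; Belitser et al., 2012). Our gains are therefore relative to BOCA and GP-UCB. The construction borrows high-order differences from that literature, common random numbers from simulation (L'Ecuyer and Yin, 1998), and Richardson extrapolation (see Oates et al., 2025).

## 2 Preliminaries

### 2.1 Some Background Material

**The model:** Let $\mathcal X=[0,1]^d$ and let $\mathcal Z$ be a unit cube in $\mathbb R^p$. After translating and reflecting, the target fidelity is $z_\bullet=0$ and $[0,\frac12]^p\subset\mathcal Z$. The function $g$ is a centred Gaussian process with kernel
$$\kappa_0\,\phi_{\mathcal Z}(z-z')\,\phi_{\mathcal X}(x-x'),$$
and the objective is $f=g(0,\cdot)$. A query at $(z,x)$ costs $\lambda(z)$ and returns $g(z,x)$ plus independent $\mathcal N(0,\eta^2)$ noise, with $\eta>0$. After $t$ queries, $\mu_t$ and $\sigma_t$ are the posterior mean and standard deviation of $f$, and $\tau_t$ is the posterior standard deviation of $g$.

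**BOCA:** At time $t$ the method chooses
$$x_t\in\arg\max_{x\in\mathcal X}\varphi_t(x),\qquad \varphi_t=\mu_{t-1}+\beta_t^{1/2}\sigma_{t-1}. \tag{1}$$
Put $\xi(z)=\sqrt{1-\phi_{\mathcal Z}(z)^2}$. Among fidelities cheaper than the target, it takes the cheapest one satisfying
$$\tau_{t-1}(z,x_t)>\sqrt{\kappa_0}\,\xi(z)\big(\lambda(z)/\lambda(0)\big)^q,\qquad \xi(z)>c_0\,\beta_t^{-1/2}. \tag{2}$$
If there is none, it takes $z=0$. Here $q$ and $c_0>0$ are constants. We call the second inequality the *exclusion condition*.

### 2.2 Problem Set Up

**Algorithms:** A UCB-first algorithm obeys (1) at every step. Its fidelity $z_t$ may depend on the history, on $x_t$, on a random seed and on the capital $\Lambda$.

**Regret:** Let $x_\star$ maximise $f$, let $\Delta(x)=f(x_\star)-f(x)$, and let $N$ be the number of queries made. At the end the algorithm reports a point $\hat x$. Define
$$S(\Lambda)=\min_{t\le N:\;z_t=0}\Delta(x_t),\qquad \hat S(\Lambda)=\Delta(\hat x).$$
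The first is the simple regret of Kandasamy et al. (2017). It credits the best target query even if the algorithm cannot identify it. Their proof bounds the average over target queries, so it also applies to reporting a random one. Our algorithms report a target query, which gives $S\le\hat S$.

**Assumptions:** The kernel $\phi_{\mathcal X}$ is SE. The kernel $\phi_{\mathcal Z}$ is Matérn with smoothness $\nu\in(0,\infty)$, or SE, written $\nu=\infty$. Costs satisfy $0<\lambda_{\min}\le\lambda(z)\le\lambda(0)$. With $n=\lfloor\Lambda/\lambda(0)\rfloor$, any $n$ queries are affordable and $N\le Cn$. The sequence $\beta_t>0$ is deterministic, with
$$(2d+4)\log t\le\beta_t\le C\log(et).$$
This includes the sequence in BOCA's regret theorem.

We work on the event $\mathcal E$ that $x_\star$ is interior to $\mathcal X$, which has positive probability. A statement holds *w.h.p.* if the probability that $\mathcal E$ occurs and the statement fails tends to $0$ as $\Lambda\to\infty$. Constants $c,C$ do not depend on $n$. The symbols $\lesssim,\gtrsim$ hide deterministic constants and powers of $\log n$.

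## 3 Fidelity Selection by Record and Replay

The rule has the following parameters, whose values are given in Appendix B.

- A polynomial degree $\ell\ge2$ and stage counts $0\le J_0<J$, all independent of $n$.
- Base fidelities $\zeta_1,\dots,\zeta_J$.
- Scales $r_1\ge\dots\ge r_J=r$, with $r_j=r$ for $j>J_0$. Each is $n^{-a_j}$ for a fixed $a_j\in(0,\frac14)$.
- An *encoder* $\chi:[0,2r]^d\to\mathbb R^p$, extended by zero, such that all the fidelities below lie in $\mathcal Z$.

Set
$$D=\tbinom{\ell+d}{d},\quad L=e^{\sqrt{\log n}},\quad L_b=L^{(4d\ell)^{b-1}},\quad m=\lfloor n/L\rfloor,\quad \rho_0=Ln^{-1/4}.$$
Each $L_b$ is $n^{o(1)}$ and eventually exceeds every power of $\log n$.

> **Algorithm 1.** The current point is always $x_t$ from (1).
>
> WAIT$(\rho)$ means: while $\sigma_{t-1}(x_t)>\rho^2$, query the current point at $z=0$.
>
> 1. **Record.** For each block $b=1,\dots,JD$, let $j=\lceil b/D\rceil$ be its stage. For $i=1,\dots,m$, run WAIT$(r_j/L_b)$, call the current point $X_{b,i}$, and query it at
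> $$Z_{b,i}=\begin{cases}\zeta_j,& j\le J_0,\\ \zeta_j+\chi(X_{b,i}-x_0),& j>J_0.\end{cases}$$
> Here $x_0=X_{J_0D+1,1}-(r,\dots,r)$.
> 2. **Replay.** For each $(b,i)$, run WAIT$(\rho_0)$, call the current point $X'_{b,i}$, and query it at $Z_{b,i}$.
> 3. **Report.** Run WAIT$(\rho_0)$, query the current point at $z=0$, and report it as $\hat x$.
>
> If the capital runs out earlier, report any previous target query.

### 3.1 Fidelity Selection Criterion

This subsection gives intuition only. Near $x_\star$, regret is roughly the squared error in the gradient of $f$. Making $n$ queries at distance $r$ from $x_\star$ gives gradient error $1/(r\sqrt n)$. But (1) moves to within about that error of $x_\star$. The two effects balance at $r=n^{-1/4}$, where the regret is $n^{-1/2}$. To do better, a rule must collect data far from $x_\star$ while the posterior stays uncertain about the gradient.

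The encoder achieves this by making the fidelity a function of the point. A slope in $x$ is then indistinguishable from a slope in $z$, however many observations are made. Replaying the same fidelities near $x_\star$ separates the two slopes. On its own, this gives the exponent $2/3$.

Smooth kernels also allow extrapolation. We place $\zeta_j$ at distance $n^{-a/j}$ from the target. After $j$ stages the extrapolation error is $n^{-a(1+1/2+\dots+1/j)}$. Later stages sample closer to $x_\star$ and estimate gradients less well, but their extrapolation weights shrink by the same factor. The harmonic series diverges, so finitely many stages suffice for any $a>0$.

The rule reverses three choices made by BOCA. It uses the target when the variance is large. Its base fidelities move away from the target over time. All its approximations lie in the neighbourhood that the exclusion condition forbids.

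### 3.2 Theoretical Results

**Theorem 1 (Lower bounds).** *In each case below, w.h.p.*
$$\hat S(\Lambda)\gtrsim n^{-\alpha}\qquad\text{and}\qquad S(\Lambda)\gtrsim n^{-\alpha-2/d}.$$

*(a) $\alpha=1/2$ for a UCB-first algorithm, provided that (i) it is BOCA with any $q$, or (ii) its fidelities lie in a finite set that does not depend on $\Lambda$, or (iii) $\nu<\infty$ and every $z_t\ne0$ obeys the exclusion condition.*

*(b) $\alpha=2\nu/(2\nu+\min\{\nu,1\})$ for every UCB-first algorithm, if $\nu<\infty$.*

*(c) $\alpha=1$ for every algorithm.*

Part (c) is the usual parametric limit, included for comparison. Part (a) is tight for $\hat S$, since BOCA and GP-UCB attain it (Remark 8).

**Theorem 2 (Smooth fidelities).** *Let $p\ge d+1$ and $\varepsilon>0$. There is a finite $\nu_0$ such that, for every $\nu\in(\nu_0,\infty]$, Algorithm 1 with suitable parameters satisfies w.h.p.*
$$S(\Lambda)\le\hat S(\Lambda)\le n^{-1+\varepsilon}.$$

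**Theorem 3 (Rough fidelities).** *Let $\nu\le1$. Algorithm 1 with suitable parameters satisfies $S(\Lambda)\le\hat S(\Lambda)\le n^{-\alpha+o(1)}$ w.h.p., where*
$$\alpha=\frac23\quad\text{if }p\ge d,\qquad\qquad \alpha=\frac12+\frac1{6+2d+4d\nu/p}\quad\text{for arbitrary }p,d.$$

The resulting exponents for UCB-first algorithms are as follows.

| Fidelity rules | Fidelity kernel | Best exponent of $\hat S$ |
|---|---|---|
| BOCA, or any rule on a fixed finite set containing the target | Matérn or SE | $1/2$ |
| All rules, $p\ge d$ | Matérn, $\nu\le1$ | $2/3$ |
| All rules, $p>d$ | Matérn, $\nu>1$ | at most $\frac{2\nu}{2\nu+1}$, and tends to $1$ as $\nu\to\infty$ |
| All rules, $p>d$ | SE | $1$ |

For every Matérn fidelity kernel, choosing points by (1) therefore costs a polynomial factor that no fidelity rule recovers. For the SE kernel with $p>d$, it costs nothing in the exponent. When $p>d\ge5$, Theorems 1(a) and 2 also separate BOCA polynomially from Algorithm 1 in the original regret $S$.

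## 4 Conclusion

Changing only BOCA's fidelity rule can improve its regret bound from $n^{-1/2}$ to $n^{-1+\varepsilon}$. No fixed finite set of approximations permits such a gain, and rough fidelity kernels limit it to $n^{-2/3}$.

Several gaps remain. The exponents are exact for $\hat S$, but determined only to within $2/d$ for $S$. We do not know the exact exponent for $1<\nu<\infty$, or for smaller $p$ than the theorems require. Algorithm 1 needs the capital in advance, which BOCA does not. Finally, Theorem 2 uses a number of stages exponential in $1/\varepsilon$, so it marks a limit of the framework and is not a practical proposal.

# Appendix

## A Some Ancillary Material

### A.1 Posterior Variances

Let $\mathcal F_t$ be generated by the algorithm's seed and the first $t$ observations. At any bounded stopping time, the posterior is Gaussian and is given by the fixed-design formulas. Let $\mathcal H$ be the reproducing kernel Hilbert space of $g$, and put
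$$\|h\|_t^2=\|h\|_{\mathcal H}^2+\eta^{-2}\sum_{s\le t}h(z_s,x_s)^2 .$$
Let $\mathsf L$ be a linear combination of values and $x$-derivatives. We use three standard facts.

**(F1)** The posterior covariance is the reproducing kernel for $\|\cdot\|_t$. Hence $\operatorname{Var}_t(\mathsf Lg)=\sup_h(\mathsf Lh)^2/\|h\|_t^2$. In particular, $\operatorname{Var}_t(\mathsf Lg)\ge\operatorname{Var}_0(\mathsf Lg)/(1+\kappa_0t/\eta^2)$.

**(F2)** $\operatorname{Var}_t(\mathsf Lg)$ is at most the mean squared error of any linear estimator of $\mathsf Lg$, computed under the prior with the design held fixed.

**(F3)** For a nondegenerate Gaussian vector $V$ of such functionals,
$$\frac{\det\operatorname{Cov}_{t-1}V}{\det\operatorname{Cov}_tV}=\frac{\eta^2+\operatorname{Var}_{t-1}g(z_t,x_t)}{\eta^2+\operatorname{Var}_{t-1}(g(z_t,x_t)\mid V)}\ \ge 1.$$

These are statements about deterministic functions of the design. We may therefore apply them to each realised run, with test functions, functionals and weights that depend on that run and on $x_\star$.

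### A.2 Some Technical Results

**Kernels.** Up to scale, $\mathcal H=\mathcal H_{\mathcal Z}\otimes\mathcal H_{\mathcal X}$. Put $e(z)=\phi_{\mathcal Z}(z)$ if $\nu=\infty$, and $e(z)=1$ otherwise. For a polynomial $Q$ of bounded degree with Euclidean coefficient norm $\|Q\|$, and any $x'\in\mathcal X$,
$$\big\|Q(z,x-x')\,e(z)\,\phi_{\mathcal X}(x-x')\big\|_{\mathcal H}\le C\|Q\|. \tag{3}$$
For an SE factor, this holds because a polynomial times the kernel is a combination of derivatives of a kernel section. For a Matérn factor, $\mathcal H_{\mathcal Z}$ is the restriction of the Sobolev space $H^{\nu+p/2}(\mathbb R^p)$, with an equivalent norm (Wendland, 2005, Chapter 10). Scaling in that space gives, for $\nu<\infty$, $u\in C_c^\infty(\mathbb R^p)$ and $\delta\le1$,
$$\|u(\cdot/\delta)\|_{\mathcal H_{\mathcal Z}}\le C_u\,\delta^{-\nu}. \tag{4}$$
The prior standard deviation of $g(\zeta+z,x)-g(\zeta,x)$ is
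$$\omega(z)=\sqrt{2\kappa_0(1-\phi_{\mathcal Z}(z))}\le C|z|^{\min\{\nu,1\}}\sqrt{\log(2+1/|z|)}. \tag{5}$$

**Sample paths.** Almost surely $f$ is smooth, has a unique maximiser (Kim and Pollard, 1990, Lemma 2.6), and has no degenerate critical point (Azaïs and Wschebor, 2009, Proposition 6.5).

**Polynomials.** If $Q$ has degree at most $\ell$ on $\mathbb R^d$ and $\|Q\|=1$, then by Carbery and Wright (2001),
$$\operatorname{vol}\{u:|u|\le1,\ |Q(u)|\le\theta\}\le C_{d,\ell}\,\theta^{1/\ell}. \tag{6}$$

## B Analysis

### B.1 Set Up & Notation

Throughout, $n$ is sufficiently large and $K=\log n$. Let $\mathcal E_n$ be the event that

- $x_\star$ is at distance more than $1/K$ from the boundary, and $\|f\|_{C^2}\le K$;
- $\Delta(x)\ge|x-x_\star|^2/K$ for all $x\in\mathcal X$;
- $|\nabla f(x)|\ge|x-x_\star|/K$ whenever $|x-x_\star|\le1/K$.

By Section A.2, $\mathbb P(\mathcal E\setminus\mathcal E_n)\to0$. We also define the $\mathcal F_t$-measurable set
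$$A_t(s)=\{x\in\mathcal X:\operatorname{Cov}_t\nabla f(x)\succeq s^2I\}.$$

### B.2 Some Technical Lemmas

The first two lemmas show that a UCB point with small variance is close to $x_\star$, and that few accurate queries have large variance.

**Lemma 4.** *For any UCB-first algorithm there is an event $\mathcal G_n\subset\mathcal E_n$, with $\mathbb P(\mathcal E\setminus\mathcal G_n)\to0$, on which*
$$|x_t-x_\star|^2\lesssim\sigma_{t-1}(x_t)\qquad\text{for all }t\le N.$$

**Proof:** By (F1), $\sigma_{t-1}\ge c/\sqrt t$ everywhere. This settles $t\le K$.

For $t>K$, consider the grid of mesh $1/t$ in $\mathcal X$. The probability that $f$ exceeds $\varphi_t$ at a grid point, for some such $t$, is at most $\sum_{t>K}(t+1)^de^{-\beta_t/2}\to0$. Also, with probability $1-O(1/n)$,
$$f(x_t)\ge\mu_{t-1}(x_t)-2\sqrt K\,\sigma_{t-1}(x_t)\qquad\text{for all }t\le N.$$
Let $\mathcal G_n$ be the part of $\mathcal E_n$ on which both confidence statements hold. There $\varphi_t(x_t)\ge f(x_\star)-CK/t$, and so
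$$|x_t-x_\star|^2/K\le\Delta(x_t)\le(\beta_t^{1/2}+2\sqrt K)\,\sigma_{t-1}(x_t)+CK/t\lesssim\sigma_{t-1}(x_t).\qquad\blacksquare$$

**Lemma 5.** *For $\gamma>0$ let $I_\gamma=\{t\le N:\sigma_{t-1}(x_t)>\gamma,\ \omega(z_t)\le\gamma/4\}$. On $\mathcal G_n$, uniformly in $\gamma$,*
$$|I_\gamma|\lesssim\gamma^{-2},\qquad\sum_{t\in I_\gamma}|x_t-x_\star|^2\lesssim\gamma^{-1}.$$

**Proof:** We may assume $\gamma\le\sqrt{\kappa_0}$. Consider first the times in $I_\gamma$ with $\sigma_{t-1}(x_t)\le2\gamma$. By Lemma 4, their points are covered by $\lesssim1$ cubes of side $c\sqrt\gamma$.

Fix a cube, and let $V=(f,\nabla f)$ evaluated at one of its points. For small $c$, the first-order Taylor remainder of $f$ on the cube has prior standard deviation at most $\gamma/4$. At each of our times in this cube, $g(z_t,x_t)$ therefore has posterior standard deviation at least $3\gamma/4$, and at most $\gamma/2$ given $V$. By (F3), $\log\det\operatorname{Cov}V$ falls by at least $c'\gamma^2$.

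This quantity never rises, and by (F1) its total fall is $O(\log n)$. So there are $\lesssim\gamma^{-2}$ such times, and each has $|x_t-x_\star|^2\lesssim\gamma$. Apply this with $\gamma,2\gamma,4\gamma,\dots$ and sum. $\blacksquare$

Lemmas 4 and 5 together give, on $\mathcal G_n$,
$$\sum_{t\le N:\ \omega(z_t)\le\gamma/4}|x_t-x_\star|^2\lesssim n\gamma+\gamma^{-1}. \tag{7}$$

The next lemma turns uncertainty about the gradient into uncertainty about $x_\star$. It is used for both the lower and the upper bounds.

**Lemma 6.** *For any algorithm, bounded stopping time $T$, number $s>0$ and $\mathcal F_T$-measurable Borel set $E$,*
$$\mathbb P\big(\mathcal E_n,\ x_\star\in E\cap A_T(s)\mid\mathcal F_T\big)\le C(K/s)^d\operatorname{vol}(E).$$

**Proof:** Condition on $\mathcal F_T$. By covering, it suffices to treat a cube $E$ of side $\rho$ that contains some $x\in A_T(s)$. On $\mathcal E_n$, the event $x_\star\in E$ forces $|\nabla f(x)|\le CK\rho$. The posterior density of $\nabla f(x)$ is at most $s^{-d}$, so this has probability at most $C(K\rho/s)^d$. $\blacksquare$

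### B.3 Proof of Theorem 1

Let $v$ be a unit vector, and let $\psi\in\mathcal H_{\mathcal Z}$ satisfy $\psi(0)=1$. Put
$$h(z,x)=\psi(z)\,v^\top(x-x_\star)\,\phi_{\mathcal X}(x-x_\star).$$
Then $\nabla_xh(0,x_\star)=v$ and
$$\|h\|_N^2\le C\|\psi\|_{\mathcal H_{\mathcal Z}}^2+C\sum_{t\le N}\psi(z_t)^2|x_t-x_\star|^2 .$$
In each case we choose $\psi$ so that $\|h\|_N^2\lesssim n^\alpha$. In cases (a) and (b) we work on $\mathcal G_n$.

**Case (a).** By (7) with $\gamma=n^{-1/2}$, the target queries contribute $\lesssim\sqrt n$. It remains to handle the other queries.

For (i), we use the covering argument of Kandasamy et al. (2017). By (2), every query with $z_t\ne0$ has $\tau_{t-1}(z_t,x_t)>\gamma_0:=c/\sqrt K$. By (5), $\mathcal Z\times\mathcal X$ splits into $\lesssim1$ cells within which differences of $g$ have prior standard deviation at most $\gamma_0/2$. After $k$ queries in a cell, (F2) applied to their average gives $\tau\le\gamma_0/2+\eta/\sqrt k$ there. Hence BOCA makes $\lesssim1$ queries with $z_t\neq0$, and $\psi=e$ works.

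For (ii), the kernel is strictly positive definite, so a fixed $\psi$ vanishes at all the other fidelities.

For (iii), the exclusion condition and (5) give $|z_t|\ge\delta$ whenever $z_t\ne0$, for some $\delta\le 1$ with $1/\delta\lesssim1$. Take a smooth bump supported in $\{|z|<\delta\}$ and use (4).

**Case (b).** Write $\nu'=\min\{\nu,1\}$. Take a smooth bump $0\le\psi\le1$ of radius $\delta=n^{-1/(2\nu+\nu')}$, and put $\gamma=K\delta^{\nu'}$. By (5), $\omega\le\gamma/4$ on the support of $\psi$. Then (4) and (7) give
$$\|h\|_N^2\lesssim\delta^{-2\nu}+n\delta^{\nu'}+\delta^{-\nu'}\lesssim n^\alpha .$$

**Case (c).** Take $\psi=e$ and use $N\le Cn$.

In all cases, (F1) now shows that w.h.p. $x_\star\in A_N(s)$, for a deterministic $s\gtrsim n^{-\alpha/2}$. Apply Lemma 6 to the ball of radius $s/K^2$ about $\hat x$. Apply it also to the union of the balls of radius $n^{-1/d}s/K^2$ about $x_1,\dots,x_N$. Both probabilities are $O(K^{-d})$, so w.h.p. $x_\star$ lies in neither set. The inequality $\Delta(x)\ge|x-x_\star|^2/K$ gives both bounds. $\blacksquare$

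### B.4 A General Bound for Algorithm 1

We first check that the algorithm finishes on $\mathcal G_n$. The arguments of WAIT are non-increasing and at least $\rho_0$. By Lemma 5 there are $\lesssim n/L^4$ waiting queries. There are at most $2JDm+1$ other queries, so the total is below $n$.

Lemma 4 also gives, for a block $b$ of stage $j$,
$$|X_{b,i}-x_\star|\lesssim r_j/L_b,\qquad|X'_{b,i}-x_\star|\lesssim\rho_0,\qquad|\hat x-x_\star|\lesssim\rho_0. \tag{8}$$
All three distances are at most $r_j/2$. In particular, $X_{b,i}-x_0\in[0,2r]^d$ when $j>J_0$, and $|x_\star-x_0|\le Cr$.

We say that the parameters **conceal the gradient** if the following holds on $\mathcal G_n$. For each stage $j$ and unit vector $v$, there is $h\in\mathcal H$ with
$$\nabla_xh(0,x_\star)=v,\qquad|h(0,x)|\le|x-x_\star|+Cr_j\quad\text{for all }x\in\mathcal X,$$
$$\|h\|_{\mathcal H}^2+\sum_{b\le jD}\sum_{i\le m}h(Z_{b,i},X_{b,i})^2\le Cr_j^{-2}.$$

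**Proposition 7.** *Suppose the parameters conceal the gradient. Let $w_1,\dots,w_J$ be real weights. Let $B$ be the prior standard deviation of $\partial_v\big[f(x)-\sum_jw_jg(\zeta_j,x)\big]$, which is the same for all $x$ and all unit $v$. Put $\bar\omega=\sup_u\omega(\chi(u))$ and*
$$R=B+\sum_{j=1}^J|w_j|\Big(\frac1{r_j\sqrt n}+r_j^\ell+\bar\omega\,\mathbf 1\{j>J_0\}\Big).$$
*Then w.h.p. $\hat S(\Lambda)\le n^{o(1)}R^2$.*

**Proof:**

*Step 1: the gradient stays uncertain during recording.* Let $T_b$ be the time at which block $b$ ends, or $N$ if it does not end. Let $j$ be its stage and $\rho=r_j/L_b$. Every waiting query up to $T_b$ belongs to $I_{\rho^2}$. For the concealing function $h$, Lemma 5 gives
$$\|h\|_{T_b}^2\lesssim r_j^{-2}+\rho^{-2}+r_j^2\rho^{-4}\lesssim L_b^4/r_j^2 .$$
By (F1), on $\mathcal G_n$ we have $x_\star\in A_{T_b}(s_b)$ for a deterministic $s_b\gtrsim r_j/L_b^2$.

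*Step 2: the recorded points are in general position.* Fix a stage $j$, with blocks $b_1,\dots,b_D$, and fix an index $i$. Write $X_b=X_{b,i}$ and $\tilde x=(x-X_{b_1})/r_j$. By (8), the points $\tilde X_b$ and $\tilde x_\star$ lie in the unit ball on $\mathcal G_n$.

Let $b_1\le b<b_D$. The list $\tilde X_{b_1},\dots,\tilde X_b$ has fewer than $D$ points. So we can choose, $\mathcal F_{T_b}$-measurably, a polynomial $Q_b$ of degree at most $\ell$ that vanishes on them and has $\|Q_b\|=1$. Put $\theta_b=L_b^{-3d\ell}$. Step 1, Lemma 6 and (6) give
$$\mathbb P\big(\mathcal G_n,\ |Q_b(\tilde x_\star)|\le\theta_b\big)\lesssim(L_b^2/r_j)^d\,r_j^d\,\theta_b^{1/\ell}=L_b^{-d}.$$
Call $i$ *good* for stage $j$ if $|Q_b(\tilde x_\star)|>\theta_b$ for all these $b$. By Markov's inequality, w.h.p. every stage has at least $m/2$ good indices. Assume this and $\mathcal G_n$ from now on.

For good $i$, (8) gives $|\tilde X_{b+1}-\tilde x_\star|\lesssim L_b^{-4d\ell}$, and hence $|Q_b(\tilde X_{b+1})|\ge\theta_b/2$. Form the $D\times D$ matrix whose rows list the monomials of degree at most $\ell$ at the points $\tilde X_b$. Its first row has norm at least $1$. The coefficient vector of $Q_b$ shows that the row for $b+1$ is at distance at least $\theta_b/2$ from the span of the earlier rows. The determinant is thus at least $n^{-o(1)}$ in absolute value. Since the entries are bounded,
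$$\max_b|Q(\tilde X_b)|\ge n^{-o(1)}\|Q\|\qquad\text{whenever }\deg Q\le\ell. \tag{9}$$

*Step 3: replay reveals the gradient.* Let $i$ be good and write $X'_b=X'_{b,i}$. If $Q(\tilde x_\star)=0$, then (8) gives $|Q(\tilde X'_b)|\lesssim(\rho_0/r_j)\|Q\|$. The ratio $\rho_0/r_j$ is polynomially small. So (9) yields
$$\max_b|Q(\tilde X_b)-Q(\tilde X'_b)|\ge n^{-o(1)}\|Q\|$$
for all such $Q$. By duality, for each unit $v$ there are weights $c_b$ with $|c_b|\le n^{o(1)}/r_j$ and
$$\sum_bc_b\big(P(X_b)-P(X'_b)\big)=\partial_vP(\hat x) \tag{10}$$
for every polynomial $P$ of degree at most $\ell$ vanishing at $x_\star$. Both sides vanish on constants, so (10) holds for every $P$ of degree at most $\ell$.

Now hold the design fixed, as in (F2). Let $y_b$ and $y'_b$ be the recorded and replayed observations. Estimate $\partial_vg(\zeta_j,\hat x)$ by $\sum_bc_b(y_b-y'_b)$, averaged over the good indices. The error has three parts.

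- **Noise.** Different indices use different observations, so the averaged noise has standard deviation at most $n^{o(1)}/(r_j\sqrt n)$.
- **Taylor remainder.** Expand $g(\zeta_j,\cdot)$ to degree $\ell$ about $\hat x$. The remainder has prior standard deviation $O(r_j^{\ell+1})$ at each point used. By (10), it contributes at most $n^{o(1)}r_j^\ell$.
- **Encoding, when $j>J_0$.** With $Z=Z_{b,i}$, the product form of the kernel gives
$$\operatorname{Var}_0\big[g(Z,X_b)-g(Z,X'_b)-g(\zeta_j,X_b)+g(\zeta_j,X'_b)\big]=2\omega(Z-\zeta_j)^2\big(1-\phi_{\mathcal X}(X_b-X'_b)\big).$$
This is $O(\bar\omega^2r_j^2)$, so encoding contributes at most $n^{o(1)}\bar\omega$.

Combine the stages with the weights $w_j$. Let $t$ be the time of the last query, and put $s^2=\operatorname{tr}\operatorname{Cov}_{t-1}\nabla f(\hat x)$. Then (F2) gives $s\le n^{o(1)}R$.

*Step 4: the last UCB point is accurate.* By (8), $\hat x=x_t$ is interior, so $\nabla\varphi_t(\hat x)=0$. We have $\nabla\sigma_{t-1}=\operatorname{Cov}_{t-1}(f,\nabla f)/\sigma_{t-1}$, so Cauchy–Schwarz gives $|\nabla\sigma_{t-1}(\hat x)|\le s$. Hence $|\nabla\mu_{t-1}(\hat x)|\le\beta_t^{1/2}s$.

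The time $t-1$ is a stopping time at which $\hat x$ and $s$ are known. By Chebyshev's inequality under the posterior, $|\nabla f(\hat x)-\nabla\mu_{t-1}(\hat x)|\le Ks$ outside an event of probability at most $K^{-2}$. Thus w.h.p. $|\nabla f(\hat x)|\lesssim s$. On $\mathcal E_n$, this and (8) give $|\hat x-x_\star|\lesssim s$, and therefore $\Delta(\hat x)\lesssim s^2$. $\blacksquare$

### B.5 Proof of Theorem 2

**Parameters.** Fix $a\in(0,\frac14)$ with $7a\le\varepsilon$. Let $H_j=1+\frac12+\dots+\frac1j$, and put
$$\delta_j=n^{-a/j},\qquad\pi_j=\delta_1\cdots\delta_j=n^{-aH_j},\qquad\pi_0=1.$$
Let $J_0\ge1$ be the largest integer with $aH_{J_0}<\frac14$, and let $J$ be the smallest with $aH_J\ge\frac12$. Set $\nu_0=J$, $\ell=\lceil1/a\rceil$ and $r_j=\pi_{\min\{j,J_0\}}$. By the maximality of $J_0$, we have $r=\pi_{J_0}\le n^{-1/4+a}$.

Let $\zeta_j$ have coordinate $d+1$ equal to $\delta_j$ and all other coordinates zero. Let $\chi(u)=(u,0)$ occupy the first $d$ coordinates. For large $n$, all the fidelities used lie in $[0,\frac12]^p$.

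**Concealment.** For stage $j$ define
$$P_j(z)=\prod_{k\le\min\{j,J_0\}}\Big(1-\frac{z^{(d+1)}}{\delta_k}\Big),$$
where $z^{(d+1)}$ is coordinate $d+1$ of $z$. Then $P_j(0)=1$ and $\|P_j\|\le C/r_j$. Writing $z^{(1:d)}$ for the first $d$ coordinates, put
$$h(z,x)=P_j(z)\,e(z)\,\phi_{\mathcal X}(x-x_\star)\times\begin{cases}v^\top(x-x_\star),&j\le J_0,\\ v^\top(x-x_0-z^{(1:d)}),&j>J_0.\end{cases}$$
The factor $P_j$ vanishes at the recorded queries of stages up to $\min\{j,J_0\}$. When $j>J_0$, the last factor vanishes at the recorded queries of all stages after $J_0$. So $h$ vanishes at every query recorded up to stage $j$. By (3), $\|h\|_{\mathcal H}\le C/r_j$. The other two requirements follow from $\nabla\phi_{\mathcal X}(0)=0$ and $|x_\star-x_0|\le Cr$.

**Extrapolation.** Use the Lagrange weights $w_j=\prod_{k\ne j}\delta_k/(\delta_k-\delta_j)$. Since $\delta_k/\delta_{k+1}\to0$,
$$|w_j|\le\frac{2\pi_{j-1}}{\delta_j^{\,j-1}}=\frac{2\pi_j}{\delta_j^{\,j}}=2n^a\pi_j\le2n^ar_j .$$
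As $\nu>J$, the process $\partial_vg(z,x)$ has $J$ continuous mean-square derivatives in $z^{(d+1)}$. The interpolation remainder formula gives $B\le C\pi_J\le Cn^{-1/2}$. By (5), $\bar\omega\lesssim r$. Therefore
$$R\lesssim n^{-1/2}+n^{a-1/2}+n^ar_1^{\ell+1}+n^ar^2\lesssim n^{-1/2+3a}.$$
Proposition 7 gives $\hat S(\Lambda)\le n^{-1+6a+o(1)}\le n^{-1+\varepsilon}$ w.h.p. $\blacksquare$

### B.6 Proof of Theorem 3

Take $J=1$, $J_0=0$, $\zeta_1=0$, $w_1=1$ and $\ell=2$, so that $B=0$. Suppose $\chi$ takes values in $[0,2\delta]^p$ and has a *decoder* $\vartheta:\mathcal Z\to\mathbb R^d$ satisfying
$$\vartheta(0)=0,\qquad\max_k\|\vartheta_k\|_{\mathcal H_{\mathcal Z}}\le \frac Cr,\qquad\sup_{u\in[0,2r]^d}|\vartheta(\chi(u))-u|\le\frac C{r\sqrt n}. \tag{11}$$
Then
$$h(z,x)=\phi_{\mathcal X}(x-x_\star)\,v^\top\big(x-x_0-\vartheta(z)\big)$$
conceals the gradient. Indeed, its norm is $O(1/r)$, and each of the at most $n$ recorded queries contributes $O(1/(r^2n))$ to the sum. Below, $\delta$ is of the order of a negative power of $n$, so (5) gives
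$$R\lesssim\frac1{r\sqrt n}+r^2+\delta^\nu. \tag{12}$$
It remains to construct $\chi$ and $\vartheta$.

**The case $p\ge d$.** Let $r=n^{-1/6}$, $\delta=r^{2/\nu}$ and $\chi(u)=(\delta u/r,0)$. Fix a smooth compactly supported $\Theta:\mathbb R^p\to\mathbb R^d$ equal to $z^{(1:d)}$ on $[0,2]^p$, and put $\vartheta(z)=r\,\Theta(z/\delta)$. Decoding is exact, and (4) bounds the norm by $Cr\delta^{-\nu}=C/r$. So (11) holds, and (12) gives $R\lesssim n^{-1/3}$.

**Arbitrary $p$ and $d$.** Put
$$a=\frac1{4(3+d+2d\nu/p)},\qquad r=n^{-1/4+a},\qquad M=\lceil n^{2a}\rceil,\qquad\delta^\nu=r^2M^{d/2+d\nu/p}.$$
Cut $[0,2r]^d$ into $M^d$ equal cubes. Let $\chi$ send each cube to its own point of $[\delta,2\delta]^p$. Choose these points more than $2w$ apart, where $w=c\,\delta M^{-d/p}<\delta$.

Let $\vartheta$ be a sum of rescaled copies of a fixed smooth bump, each of radius $w$ and centred at one of these points. At that point it takes as its value the centre of the corresponding cube. Then $\vartheta(0)=0$, and the decoding error is at most $Cr/M\le C/(r\sqrt n)$.

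The bumps have disjoint supports, so the squared $H^k(\mathbb R^p)$ norm of $\vartheta$ is at most $C_kr^2M^dw^{p-2k}$ for each integer $k\ge0$. By interpolation, the same holds for $k=\nu+p/2$, where the bound is $Cr^2M^dw^{-2\nu}\le C'/r^2$. So (11) holds. The choice of $a$ makes $\delta^\nu$ of order $n^{-1/4-a}$, and (12) gives $R\lesssim n^{-1/4-a}$.

Proposition 7 now gives the exponents $2/3$ and $1/2+2a$ respectively. $\blacksquare$

**Remark 8 (Tightness of Theorem 1(a)).** GP-UCB makes $n$ target queries. By Section B.3, BOCA makes at least $n/2$. By Lemma 5, on $\mathcal G_n$ one of these has $\sigma_{t-1}(x_t)\lesssim n^{-1/2}$. Reporting the target query with the smallest $\sigma_{t-1}(x_t)$ therefore gives $\hat S(\Lambda)\lesssim n^{-1/2}$, by Lemma 4.
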